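# No Reason to Wait: Online Procurement with Prices That Never Rise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer with a fixed budget meets $n$ sellers in random order and must hire or dismiss each one on the spot. Constant-competitive mechanisms are known for submodular utilities, but they reject early sellers or raise prices as they learn, so a seller can profit by showing up late. We ask what it costs to remove this incentive.

For nondecreasing submodular utilities the optimal competitive ratio becomes $\Theta(\sqrt{\log n})$. The upper bound is a polynomial-time posted price mechanism in which no seller's price ever rises. The lower bound holds for all bidding mechanisms, even when the utility is a public matroid rank function and the incentive and budget constraints are imposed only in expectation. For additive and for symmetric submodular utilities, we show that prices that never rise still achieve a constant ratio.

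## 1. INTRODUCTION

A buyer who hires workers online rarely knows the going rate. She has to discover it from the workers themselves, and she pays for her experiments out of the budget she is trying to spend well.

Budget feasible mechanism design [Singer 2010] was brought to this setting by Badanidiyuru, Kleinberg and Singer [2012], who compared mechanisms that collect bids with mechanisms that only make take-it-or-leave-it offers. They gave constant-competitive posted prices for symmetric submodular utilities and i.i.d. costs. For general submodular utilities and random arrival order, they obtained ratio $O(1)$ with bids and $O(\log n)$ with posted prices. Later work handled non-monotone utilities [Amanatidis et al. 2022] and reached a constant ratio with posted prices [Charalampopoulos et al. 2025; 2026].

The truthfulness of these mechanisms rests on an assumption that surfaces in the proof of Lemma 5.2 of [Badanidiyuru et al. 2012]: a seller cannot choose her place in the order. It is reasonable to assume that she cannot come before she has heard of the job. But she can usually come later, and every constant-competitive mechanism above may reward her for it. Each of them either turns away an initial sample or raises its price after a run of refusals. This leads to our question:

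*How much does the buyer lose if no seller may gain by waiting?*

Strategic timing is an old concern in online auctions. Lavi and Nisan [2000] deter delay with monotone supply curves, and Buchbinder et al. [2010] study it for a single item in the secretary model. Another approach lets the mechanism defer its decision or its payment until a reported departure time [Hajiaghayi et al. 2004; Eden et al. 2015]. Zhao et al. [2013], who observed that sampling invites late arrival, take this route in budgeted procurement. Clock auctions [Balkanski et al. 2022] use falling prices, but they keep every seller on hold until the end. Monotone prices have also been studied in bandit models without a budget [Chen 2021].

We keep the original rule that both the decision and the payment are final on arrival. Under this rule, the best bound we can extract from earlier work is $O(\log n)$. It comes from the fixed random threshold of [Badanidiyuru et al. 2012, Section 4], whose sampling phase can be dropped when the utility is public. We know of no earlier super-constant lower bound for general mechanisms with submodular utilities.

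### 1.1. Falling Prices in Online Procurement

We call a mechanism *wait-proof* if no seller gains by misreporting her cost, arriving late, or both. Our main result determines the cost of this requirement.

**THEOREM [INFORMAL].** *In submodular procurement markets with random arrival order, the best competitive ratio of a wait-proof mechanism is $\Theta(\sqrt{\log n})$, both with posted prices and with bids.*

Thus the buyer loses more than a constant factor, and asking for bids does not help her recover it.

The upper bound combines two pricing rules. One descends a coarse ladder of $O(\sqrt{\log n})$ prices and stops very early. It can be lured too far down, but only if a tiny random sample of the market already contains a cheap and valuable set. The other rule handles exactly such markets. It gives each seller a personal, exponentially distributed multiplier. This lets it pass through all $\log n$ price scales within budget: paying well above the typical multiplier at one scale forces a proportionate drop in a potential whose whole range is $O(\log n)$.

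The lower bound floods the market with zero-cost sellers whose total value the buyer cannot foresee. To remain attractive to the valuable sellers who may come later, she must overpay the flood.

For the utilities in the main theorem of [Badanidiyuru et al. 2012], the loss is only a constant.

**THEOREM [INFORMAL].** *In additive and in symmetric submodular markets with random arrival order, there is a wait-proof, constant-competitive posted price mechanism.*

### 1.2. Organization of the Paper

Section 2 defines wait-proofness. Section 3 treats additive and symmetric markets. Sections 4 and 5 prove the upper and lower bounds for submodular markets, and Section 6 lists open questions. We do not optimize constants.

## 2. DEFINITIONS

### 2.1. Model

There is a set $\mathcal N$ of $n\ge2$ agents, and the budget is normalized to $1$. Agent $i$ has a private cost $c_i\in[0,1]$, so as usual each agent is affordable on her own. We write $c(S)=\sum_{i\in S}c_i$, and likewise for other weights.

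The buyer has a public nondecreasing submodular utility $f$, normalized so that $f(\emptyset)=0$ and $\max_i f(\{i\})=1$. Let
$$f(i\mid S)=f(S\cup\{i\})-f(S),\qquad \mathrm{OPT}=\max\{f(S):c(S)\le1\}.$$
We use the *secretary model*: the costs are adversarial and the true arrival order is uniformly random. It includes i.i.d. costs from an unknown distribution. A mechanism is *$\beta$-competitive* if the hired set $S$ satisfies $\mathbb E[f(S)]\ge\mathrm{OPT}/\beta$ for all costs.

A *$p$-sample* contains each agent independently with probability $p$. We write $\log$ for $\log_2$. If $Y$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, Chebyshev's inequality gives
$$\Pr[\,|Y-\mu|\ge d\,]\le \mu/d^2. \tag{1}$$

### 2.2. Mechanisms

A *history* is a sequence of distinct agents together with their bids. Suppose agent $i$ appears after history $h$ and bids $b$. The mechanism at once chooses an allocation $x_i(h,b)\in\{0,1\}$ and a payment $p_i(h,b)$. It is *individually rational* if $p_i(h,b)\ge b\,x_i(h,b)$, and *budget feasible* if its payments on every bid sequence total at most $1$.

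The mechanism is *wait-proof* if
$$p_i(h,c)-c\,x_i(h,c)\ \ge\ p_i(h',b)-c\,x_i(h',b) \tag{2}$$
for all $b,c\in[0,1]$, all histories $h'$ without $i$, and all prefixes $h$ of $h'$. The case $h=h'$ is ordinary truthfulness.

Our mechanisms have these three properties for every outcome of their coins. Our lower bound needs them only *in expectation*, that is, with $x_i$ and $p_i$ averaged over the coins.

A *pricing rule* maintains a nonnegative price for each agent yet to arrive. The prices depend only on the rule's coins and on who has accepted or refused so far. An arriving agent is hired at her price if it is at least her cost. The rule is *falling* if no agent's price ever increases.

A rule ignores the budget. Its *capped* version offers the smaller of the rule's price and the unspent budget.

**LEMMA 2.1.** *The capped version of a falling rule is wait-proof, individually rational and budget feasible. It makes the same hires and payments as the uncapped rule before the first hire that takes the uncapped total above $1$.*

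PROOF. The capped price $P_i(h)$ is the minimum of two nonincreasing quantities. So the right side of (2) is at most $(P_i(h')-c)^+\le(P_i(h)-c)^+$, which is the left side. Individual rationality and budget feasibility are immediate. Before the hire in question, every accepted uncapped offer fits in the unspent budget, and every refused offer is still refused when lowered. □

We therefore analyze uncapped runs. The next lemma is the standard argument for prices proportional to marginal values, as in [Badanidiyuru et al. 2012, Lemma 4.4].

**LEMMA 2.2.** *Suppose each $i\in Q$ is offered at least $f(i\mid S_i)/T$, where $S_i$ is the set hired before her. Once all of $Q$ has arrived, the hired set $S$ satisfies $f(S)\ge f(Q)-T\,c(Q)$.*

PROOF. Each $i\in Q\setminus S$ refused, so $f(i\mid S)\le f(i\mid S_i)<Tc_i$. Now use $f(Q)\le f(S)+\sum_{i\in Q\setminus S}f(i\mid S)$. □

Finally, SINGLE denotes the falling rule that offers $1$ to one fixed agent with $f(\{i\})=1$ and $0$ to everyone else. It obtains value at least $1$.

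## 3. FALLING PRICES FOR ADDITIVE AND SYMMETRIC MARKETS

We first observe that a single falling price cannot be constant-competitive. The instances are those used against non-adaptive prices in [Charalampopoulos et al. 2025, Theorem 2].

**PROPOSITION 3.1.** *For $f(S)=|S|$, a budget feasible falling rule that always gives all waiting agents the same price has competitive ratio at least $\frac12\log n$.*

PROOF. Fix the coins and the order, and let $P_1\ge\dots\ge P_n$ be the prices paid when all costs are $0$. When all costs are $2^{-j}$, the run is the same until the price drops below $2^{-j}$, and nobody is hired afterwards. So the rule hires $N_j=|\{s:P_s\ge2^{-j}\}|$ agents, while $\mathrm{OPT}=2^j$ for $0\le j\le\log n$. We have $\sum_j2^{-j}N_j\le2\sum_sP_s\le2$. Hence some $j$ has $\mathbb E[N_j]/2^j\le2/\log n$. □

Personal prices avoid this obstacle, because the buyer can lower the price for most agents while keeping it for a random few.

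### 3.1. Additive Functions

Let $f(S)=w(S)$ with $w_i\in[0,1]$.

> **A Falling Rule for Additive Functions**
>
> Set $\varepsilon=1/160$. For $k\ge1$ set $T_k=2^{15+k}$, $a_k=\frac1{2k(k+1)}$ and $y_k=a_k^2T_k$. The *level-$k$ price* of agent $i$ is $w_i/T_k$.
>
> 1. Draw $n$ uniform times in $[0,1]$, and give the $s$-th smallest to the $s$-th arrival.
> 2. Independently make each agent a *$k$-tester* with probability $a_k$ for each $k$, or a *regular* with probability $\varepsilon$. All other agents are offered $0$. Each regular gets a uniform ticket $u_i\in[0,1]$ and starts with all levels available.
> 3. Offer a $k$-tester her level-$k$ price until test $k$ ends, and $0$ afterwards. Offer a regular the highest price among her available levels.
> 4. Test $k$ ends at the time $\tau_k$ when the hired $k$-testers first have total weight at least $y_k$. At that moment:
>    - (a) withdraw level $k$ from the regulars with $u_i>\tau_k/a_k$;
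>    - (b) if $k>1$ and $\tau_k\le a_k/2$, withdraw level $k-1$ from all regulars.

In words, the duration of a test measures the supply at its level. Step (a) thins the level until it spends at a sustainable pace. Step (b) abandons a level once the next, cheaper one has enough supply. The rule is clearly falling.

**THEOREM 3.2.** *Running SINGLE or the capped rule above, each with probability $1/2$, is wait-proof. With probability at least $1/4$ it hires weight at least $2^{-17}\,\mathrm{OPT}$.*

PROOF. Let $E_k=\{i:c_i\le w_i/T_k\}$ and $r_k=w(E_k)/T_k$, so that $r_{k+1}\le r_k/2$. Agents outside $E_k$ contribute at most $T_k$ to the optimum, so $\mathrm{OPT}\le(r_k+1)T_k$.

If $r_1<1$, then $\mathrm{OPT}\le2^{17}$ and SINGLE suffices. Otherwise let $\ell$ be the largest index with $r_\ell\ge1$. Then $\mathrm{OPT}\le2T_{\ell+1}=4T_\ell$.

*The tests are accurate.* The agents' times $t_i$ are independent and uniform. So the weight of the $k$-testers in $E_k$ who arrive by time $t$ is a sum of independent $[0,1]$-valued variables, with mean $y_k\,t\,r_k/a_k$. Put $\tau_k=\infty$ if test $k$ never ends, and let $\mathcal G$ be the event
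$$\tau_k\le \frac{2a_k}{r_k}\ \text{ for all }k\le\ell,\qquad \tau_\ell>\frac{a_\ell}{2r_\ell},\qquad \tau_{\ell+1}>\frac{a_{\ell+1}}2 .$$
Each condition says that a sum of mean $2y_k$ reaches $y_k$, or that a sum of mean at most $y_k/2$ does not. By (1), it fails with probability at most $2/y_k$. Since $\sum_k k^2(k+1)^22^{-k}=208$, we have $\sum_k1/y_k=832/2^{15}$. So $\mathcal G$ fails with probability at most $\sum_k4/y_k<1/8$.

*The budget suffices.* The testers are paid at most $\sum_k(y_k+1)/T_k\le2\sum_ka_k^2\le1/4$. On $\mathcal G$, a regular $i$ hired at level $k$ lies in $E_k$ and satisfies one of the following:

1. $k>\ell$;
2. $k\le\ell$ and $t_i\le2a_k/r_k$;
3. $\ell-2\le k\le\ell$ and $u_i\le2/r_k$;
4. $k\le\ell-3$, $u_i\le2/r_k$ and $t_i\le a_{k+1}/2$.

The ticket bounds come from step (a). The time bound in case 4 comes from step (b), because there $r_{k+1}\ge4$ and so $\tau_{k+1}\le a_{k+1}/2$.

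Let $Z$ be the sum of $w_i/T_k$ over all pairs $(i,k)$ in which $i\in E_k$ is a regular satisfying one of these conditions, whether or not $\mathcal G$ holds. The four cases contribute at most $2\varepsilon$, $\varepsilon$, $6\varepsilon$ and $\varepsilon/2$ to $\mathbb E[Z]$. By Markov's inequality, $\Pr[Z>1/2]\le20\varepsilon=1/8$.

*The value is large.* On $\mathcal G$, regulars with $u_i\le1/(2r_\ell)$ never lose level $\ell$, so all such regulars in $E_\ell$ are hired. The total weight of these agents has mean $\varepsilon T_\ell/2$. By (1), it is below $\varepsilon T_\ell/4$ with probability at most $8/(\varepsilon T_\ell)<1/8$.

So with probability at least $5/8$ the uncapped run spends at most $3/4$ and hires weight at least $\varepsilon T_\ell/4\ge\mathrm{OPT}/2560$. Lemma 2.1 completes the proof. □

### 3.2. Extension to Symmetric Submodular Functions

**COROLLARY 3.3.** *There is a wait-proof posted price mechanism that is $O(1)$-competitive for every nondecreasing symmetric submodular utility.*

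PROOF. Write $f(S)=g(|S|)$ with $g$ nondecreasing, concave and $g(0)=0$. Let $k^*$ be the largest size of an affordable set, so that $\mathrm{OPT}=g(k^*)$. Apply Theorem 3.2 with unit weights. With probability at least $1/4$ we have $|S|\ge2^{-17}k^*$, and then $g(|S|)\ge2^{-17}g(k^*)$. □

## 4. AN $O(\sqrt{\log n})$ POSTED PRICE MECHANISM FOR SUBMODULAR MARKETS

**THEOREM 4.1.** *For every nondecreasing submodular utility there is a posted price mechanism that is $O(\sqrt{\log n})$-competitive, and is wait-proof, individually rational and budget feasible for every outcome of its coins.*

> **A Wait-Proof Mechanism for Submodular Functions**
>
> Set $\lambda=\lceil\sqrt{\log n}\,\rceil$, $\Lambda=80\lambda^2$ and $\theta=1/(256\lambda)$. Let $S$ denote the set hired so far. Run the capped version of SINGLE, SPREAD or LADDER, each with probability $1/3$.
>
> **SPREAD**
> 1. Give each agent an independent exponential multiplier $\xi_i$ of mean $1/\Lambda$.
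> 2. Offer agent $i$ the price $\xi_i\,f(i\mid S)/X$, where $X$ is the smallest of $1,2,4,\dots$ that exceeds $f(S)$.
>
> **LADDER**
> 1. Draw $a$ uniformly from $\{0,\dots,\lambda-1\}$ and $s^*$ from $\mathrm{Bin}(n,2^{-\lambda})$. Set $T_k=(2/\theta)\,2^{a+k\lambda}$ and start on rung $k=0$.
> 2. On rung $k$, offer agent $i$ the price $f(i\mid S)/T_k$.
> 3. If hiring one of the first $s^*$ agents brings the value gained on rung $k$ to at least $\theta T_k$, move to rung $k+1$.

Marginal values only decrease, while $X$ and $k$ only increase. Hence the rules are falling, and Lemma 2.1 gives everything but the competitive ratio. Apart from the normalization of $f$, SPREAD and LADDER need one marginal value per arrival.

The central step is to bound the spending of SPREAD. An agent who accepts may have a multiplier far above the mean. We show that, in random order, this cannot be typical at many scales.

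**LEMMA 4.2.** *The expected total payment of uncapped SPREAD is at most $1/4$.*

PROOF. Condition on the first $s-1$ arrivals and their multipliers, and write $\mathbb E_s$ for the conditional expectation. Let $U_s$ be the set of agents yet to arrive and $X_s$ the current value of $X$. Let $m_i=f(i\mid S)$ be the current marginal values. Agents with $m_i=0$ add no value and receive no payment, so all sums over $i$ below range over $i\in U_s$ with $m_i>0$. Define
$$\Psi_s(T)=\frac1n+\sum_i m_i\,e^{-\Lambda c_iT/m_i},\qquad D_s=\ln\frac{\Psi_s(X_s/2)}{\Psi_s(X_s)} .$$
We have $1/n\le\Psi_s(T)\le2n$, and so $0\le D_s\le\ln(2n^2)$. For fixed $T$, the quantity $\Psi_s(T)$ is nonincreasing in $s$, because $U_s$ shrinks and each term is increasing in $m_i$.

*One step.* Put $z_i=c_iX_s/m_i$, so that agent $i$ would accept exactly when $\xi_i\ge z_i$. The next agent is uniform in $U_s$, and her multiplier is independent of the past. Let $\mathrm{pay}_s$ be the payment at step $s$, and let $\delta_s$ be the value gained at step $s$ divided by $X_s$. Then
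$$\mathbb E_s[\delta_s]=\frac{\sum_im_ie^{-\Lambda z_i}}{|U_s|X_s},\qquad 
\mathbb E_s[\mathrm{pay}_s]=\frac{\sum_im_ie^{-\Lambda z_i}\,(z_i+1/\Lambda)}{|U_s|X_s}.$$
Let $\zeta$ equal $z_i$ with probability $m_ie^{-\Lambda z_i}/\Psi_s(X_s)$, and equal $0$ with the remaining probability $1/(n\Psi_s(X_s))$. By Jensen's inequality,
$$D_s=\ln\mathbb E\big[e^{\Lambda\zeta/2}\big]\ \ge\ \tfrac{\Lambda}{2}\,\mathbb E[\zeta].$$
Since $|U_s|X_s\ge1$, it follows that
$$\Lambda\,\mathbb E_s[\mathrm{pay}_s]\ \le\ (2D_s+1)\frac{\Psi_s(X_s)}{|U_s|X_s}\ \le\ (2D_s+1)\Big(\mathbb E_s[\delta_s]+\frac1n\Big).$$
As $D_s$ is determined by the past, summing over $s$ gives
$$\Lambda\,\mathbb E\Big[\sum_s\mathrm{pay}_s\Big]\le\mathbb E\Big[\sum_s(2D_s+1)\delta_s\Big]+2\ln(2n^2)+1. \tag{3}$$

*Telescoping.* We bound the sum on the right of (3) for every run. Let *phase $j$* consist of the steps with $X_s=2^j$. Marginal values are at most $1$. Hence no phase is skipped, there are at most $\lambda^2+1$ phases, and the $\delta_s$ of phase $j$ sum to at most $(2^j+1)/2^j\le2$.

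Let $A_j$ be the value of $\Psi_s(2^j)$ at the last step $s$ of phase $j$, and let $A_{-1}=2n$. For every step $s$ of phase $j$, monotonicity gives $\Psi_s(2^{j-1})\le A_{j-1}$ and $\Psi_s(2^j)\ge A_j$. Thus $0\le D_s\le\ln(A_{j-1}/A_j)$, and
$$\sum_s(2D_s+1)\delta_s\le\sum_j\Big(4\ln\frac{A_{j-1}}{A_j}+2\Big)\le4\ln(2n^2)+2\lambda^2+2 .$$
Finally $\ln(2n^2)\le3\ln n<2.1\lambda^2$. So the right side of (3) is at most $20\lambda^2=\Lambda/4$. □

If $\mathrm{OPT}<4/\theta$, then SINGLE is $O(\lambda)$-competitive. Assume from now on that $\mathrm{OPT}\ge4/\theta$. Let $T^*$ be the number in $(\mathrm{OPT}/4,\mathrm{OPT}/2]$ of the form $(2/\theta)2^\nu$ with $\nu\ge0$ an integer.

Call a set of agents *rich* if it has a subset $Q$ with
$$c(Q)\le2\theta\qquad\text{and}\qquad f(Q)\ge\theta T^*.$$
Call the market *redundant* if a $2^{-\lambda}$-sample is rich with probability at least $1/2$.

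**LEMMA 4.3.** *In a redundant market, capped SPREAD has expected value at least $\theta\,\mathrm{OPT}/48$.*

PROOF. The set $R=\{i:\xi_i\ge2\theta\}$ is a $p$-sample with $p=e^{-5\lambda/8}\ge2^{-\lambda}$. Supersets of rich sets are rich, so $R$ is rich with probability at least $1/2$. By Lemma 4.2, the uncapped run overspends with probability at most $1/4$. So with probability at least $1/4$, the set $R$ is rich and the capped and uncapped runs agree.

In this event let $Q\subseteq R$ witness richness, and let $S$ and $X$ have their final values. Lemma 2.2 with $T=X/(2\theta)$ gives
$$f(S)\ge f(Q)-X\ge f(Q)-\max\{1,2f(S)\}.$$
Since $f(Q)\ge\theta T^*\ge2$, we conclude that $f(S)\ge f(Q)/3\ge\theta\,\mathrm{OPT}/12$. □

**LEMMA 4.4.** *In a market that is not redundant, capped LADDER has expected value at least $\mathrm{OPT}/(32\lambda)$.*

PROOF. With probability $1/\lambda$ we have $a\equiv\nu \pmod\lambda$, and then $T^*=T_\ell$ for some $\ell\ge0$. Condition on this. The set $U$ of the first $s^*$ agents is a $2^{-\lambda}$-sample, as in [Kleinberg 2005].

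Consider the uncapped run. If it leaves rung $k$, it has gained value between $\theta T_k$ and $\theta T_k+1\le2\theta T_k$ on that rung, and so has paid at most $2\theta$ there. Leaving also requires $\theta T_k\le n$, and hence $k<\lambda$. So the rungs that are left cost at most $2\theta\lambda=1/128$ in total. We show that the run ends on rung $\ell$ with probability at least $1/4$.

*Going too far.* Suppose the run leaves rung $\ell$. The agents hired on that rung lie in $U$ and cost at most $2\theta$. By submodularity their value is at least $\theta T^*$. So $U$ is rich, which has probability less than $1/2$.

*Stopping short.* Suppose $\ell\ge1$ and the run ends below rung $\ell$. Then the set $S'$ hired from $U$ satisfies
$$f(S')\le\sum_{k<\ell}2\theta T_k\le4\theta T_{\ell-1}.$$
Order an optimal set $O$ arbitrarily, and let $o_i\le1$ be the marginal value of $i$ with respect to its predecessors. Then $f(Q)\ge o(Q)$ for all $Q\subseteq O$. Put $d_i=o_i-T^*c_i$ and $O'=\{i\in O:d_i>0\}$, so that $d(O')\ge\mathrm{OPT}-T^*\ge T^*$.

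Lemma 2.2, with $Q=O'\cap U$ and $T=T^*$, gives $f(S')\ge d(O'\cap U)$. The variable $d(O'\cap U)$ has mean
$$\mu\ge2^{-\lambda}T^*=T_{\ell-1}\ge512.$$
Stopping short forces it to be at most $4\theta\mu\le\mu/2$. By (1), this has probability at most $4/\mu<1/4$.

*Ending on rung $\ell$.* If the uncapped run pays at most $1$, then the capped run agrees with it, and Lemma 2.2 gives value at least $\mathrm{OPT}-T^*\ge T^*$. Otherwise consider the moment just before the hire that exceeds the budget. By then the capped run has paid at least $1-1/128-1/T^*\ge1/2$ on rung $\ell$, so it has value at least $T^*/2$. In both cases the value is at least $\mathrm{OPT}/8$. □

On every market, one of the three rules therefore has expected value $\Omega(\mathrm{OPT}/\lambda)$. This proves Theorem 4.1.

## 5. A MATCHING LOWER BOUND IN THE BIDDING MODEL

**THEOREM 5.1.** *For every sufficiently large $n$ there is a matroid rank function $f$ on $n$ agents with the following property. Every bidding mechanism for $f$ that is wait-proof, individually rational and budget feasible in expectation has competitive ratio at least $\frac1{120}\sqrt{\lfloor(\log n)/50\rfloor}$.*

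The idea is as follows. A large set $A$ of zero-cost agents dominates the early low bids. After $t$ of them have arrived, the buyer cannot rule out that $f(A)=O(t)$ and that the real value lies with about $\rho t$ later agents, each of cost about $1/(\rho t)$. To be $o(\rho)$-competitive, she must keep that price open for much more than a $1/\rho$ fraction of the agents. Wait-proofness then obliges her to pay the zero-cost agents as much. This costs much more than $1/\rho^2$ every time $t$ doubles, which is unaffordable when $\rho^2$ is the number of doublings.

Since $f$ is public, we need a function for which many random members of $A$ reveal almost nothing about $f(A)$. We adapt the expander matroids of Balcan and Harvey [2011], using many scales at once, and prove the properties we need.

Throughout, $n$ is sufficiently large. Set
$$m=\Big\lfloor\frac{\log n}{50}\Big\rfloor,\qquad \rho=\sqrt m,\qquad \pi=\frac1{\lceil n^{3/4}\rceil},\qquad K=\lfloor n^{1/10}\rfloor,$$
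and for $0\le j\le m$,
$$t_j=2^{m+j},\qquad s_j=t_j/\pi,\qquad V_j=\rho\,t_j,\qquad \gamma_j=\frac1{2V_j}.$$
Then $t_j\le n^{1/25}$, $s_j<n$, $2V_j\le K$ and $V_j/n\le\pi$.

For each scale $j=1,\dots,m$, draw $n^{3t_j}$ independent $\pi$-samples $A_\alpha$, and give each the capacity $b_\alpha=32t_j$. Call the whole family $\mathcal A$. For a set $I$ of indices let $A(I)=\bigcup_{\alpha\in I}A_\alpha$. For a set $G$ of agents define the overlap
$$\mathrm{ov}(G,I)=|G|+\sum_{\alpha\in I}|A_\alpha|-|G\cup A(I)|.$$
Note that $\mathrm{ov}(G,I)\ge\mathrm{ov}(\emptyset,I)$.

**LEMMA 5.2.** *Let $G$ be a $p$-sample with $p\le\pi$, independent of $\mathcal A$. With probability $1-o(1)$, we have $\mathrm{ov}(G,I)\le b(I)/2$ for all $I$ with $|I|\le2K$.*

PROOF. The claim is trivial for $I=\emptyset$. Fix a nonempty $I$, and put $r=|I|+1\le2K+1$ and $y=n^{1/4}$. Let $d_i$ count how many of the $r$ sets $G$ and $A_\alpha$, $\alpha\in I$, contain agent $i$. The $d_i$ are independent, and $\mathrm{ov}(G,I)=\sum_i(d_i-1)^+$. Since $r\pi y\le1/2$,
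$$\mathbb E\big[y^{(d_i-1)^+}\big]\le1+\sum_{d\ge2}\frac{(r\pi)^d}{2}\,y^{d-1}\le1+(r\pi)^2y\le1+\frac1n .$$
Hence $\mathbb E[y^{\mathrm{ov}(G,I)}]\le e$. By Markov's inequality, the bound fails for $I$ with probability at most $e\,n^{-b(I)/8}$.

Now $\sum_\alpha n^{-b_\alpha/8}=\sum_{j\ge1}n^{-t_j}\le m/n$. So the sum of the failure probabilities over all nonempty $I$ is at most $e\,(e^{m/n}-1)=o(1)$. □

Call $\mathcal A$ *good* if $\mathrm{ov}(\emptyset,I)\le b(I)/2$ whenever $|I|\le2K$. For a good family define
$$g(S,I)=b(I)-\sum_{\alpha\in I}|A_\alpha|+|S\cup A(I)|,\qquad f(S)=\min\Big\{K,\ \min_{|I|\le K}g(S,I)\Big\}.$$
For any other family let $f(S)=\min\{|S|,1\}$.

**LEMMA 5.3.** *The function $f$ is a matroid rank function with all singletons of value $1$, and $f(A_\alpha)\le b_\alpha$ for every $\alpha$. On the event of Lemma 5.2, $f(G)=\min\{K,|G|\}$.*

PROOF. The event of Lemma 5.2 implies that $\mathcal A$ is good, and for other families the first sentence is trivial. So assume that $\mathcal A$ is good. Then
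$$g(S,I)\ge b(I)/2\ge|I|\qquad\text{whenever }|I|\le2K. \tag{4}$$
Together with $g(S,\emptyset)=|S|$, this gives $f(\emptyset)=0$ and $f(\{i\})=1$. Adding an agent to $S$ raises each $g(S,I)$ by $0$ or $1$, so the same is true of $f$.

It remains to check that $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. If $f(S)$ or $f(S')$ equals $K$, this follows from monotonicity and $f\le K$. Otherwise let $I$ and $I'$ attain the two minima. The union of $S\cup A(I)$ and $S'\cup A(I')$ is $(S\cup S')\cup A(I\cup I')$, and their intersection contains $(S\cap S')\cup A(I\cap I')$. Therefore
$$g(S,I)+g(S',I')\ge g(S\cup S',I\cup I')+g(S\cap S',I\cap I').$$
The last term is at least $f(S\cap S')$. The preceding term is at least $f(S\cup S')$, by definition if $|I\cup I'|\le K$ and by (4) otherwise. So $f$ is a matroid rank function.

Finally, $g(A_\alpha,\{\alpha\})=b_\alpha$. On the event of Lemma 5.2 we have $g(G,I)=|G|+b(I)-\mathrm{ov}(G,I)\ge|G|$ for $|I|\le K$, with equality at $I=\emptyset$. □

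We use the following random markets, all with this utility $f$.

- In the *null market*, the agents of a fresh $\pi$-sample $A^0$ have cost $0$. All others have cost $1$.
- In *market $j$*, for $1\le j\le m$, let $A=A_\alpha$ for a uniformly random index $\alpha$ of scale $j$, and let $G$ be an independent $(V_j/n)$-sample. The cost is $0$ on $A$, $\gamma_j$ on $G\setminus A$, and $1$ elsewhere.

For a set $Z$, let $H_s(Z)$ be the history of the first $s$ arrivals when the members of $Z$ bid $0$ and the others bid $1$.

**LEMMA 5.4.** *With $A$ as in market $j$, the total variation distance between $(\mathcal A,H_{s_j}(A))$ and $(\mathcal A,H_{s_j}(A^0))$ is at most $2/t_j$.*

PROOF. This is a soft covering argument in the sense of [Wyner 1975]. Fix the arrival order, and let $F$ be the set of its first $s_j$ agents. For $Z\subseteq F$ let $\mu(Z)=\Pr[A^0\cap F=Z]$. Let $\hat\mu(Z)$ be the fraction of indices of scale $j$ with $A_\alpha\cap F=Z$. The distance is $\mathbb E_{\mathcal A}\sum_Z(\mu(Z)-\hat\mu(Z))^+$.

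The mean of $|A^0\cap F|$ is $t_j$. So by (1), the sets with $|Z|>2t_j$ contribute at most $1/t_j$. There are at most $n^{2t_j}$ other sets. For each of them, $\hat\mu(Z)$ is an average of $n^{3t_j}$ independent indicators of mean $\mu(Z)$, so
$$\mathbb E\,|\mu(Z)-\hat\mu(Z)|\le\sqrt{\mu(Z)/n^{3t_j}}.$$
By Cauchy–Schwarz, these sets contribute at most $n^{-t_j/2}\le1/t_j$. □

Now fix, for each possible $f$, a mechanism that has the three properties in expectation. From here on $x_i$ and $p_i$ denote averages over its coins. Apply (2) with $c=0$, and then individual rationality. Whenever $h$ is a prefix of $h'$ and $i\notin h'$, we get
$$p_i(h,0)\ge p_i(h',0)\qquad\text{and}\qquad p_i(h,0)\ge p_i(h',\gamma_j)\ge\gamma_j\,x_i(h',\gamma_j). \tag{5}$$
So the fraction of agents who can still be hired at cost $\gamma_j$ after $h$ is bounded by
$$\phi_j(h)=\frac1n\sum_{i\notin h}\min\Big\{1,\frac{p_i(h,0)}{\gamma_j}\Big\}\in[0,1].$$
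This quantity is a function of $\mathcal A$ and $h$.

**LEMMA 5.5.** *Some $j\in\{1,\dots,m\}$ satisfies $\mathbb E[\phi_j(H_{s_j}(A^0))]\le4/\rho$.*

PROOF. Run the mechanism on the null market, write $H_s=H_s(A^0)$, and let $s_{j-1}<s\le s_j$. Given $\mathcal A$ and $H_{s-1}$, the next agent is uniform among those remaining and has cost $0$ with probability $\pi$. Payments are nonnegative, so by the first part of (5) the expected payment at step $s$ is at least
$$\frac\pi n\,\mathbb E\Big[\sum_{i\notin H_{s-1}}p_i(H_{s-1},0)\Big]\ \ge\ \pi\gamma_j\,\mathbb E[\phi_j(H_{s_j})].$$
We have $(s_j-s_{j-1})\pi\gamma_j=1/(4\rho)$. Budget feasibility therefore gives $\sum_{j=1}^m\mathbb E[\phi_j(H_{s_j})]\le4\rho$, and the lemma follows from $m=\rho^2$. □

PROOF OF THEOREM 5.1. Run the mechanism on market $j$, with $j$ as in Lemma 5.5.

*The optimum.* By (1), we have $V_j/2\le|G|\le2V_j$ with probability $1-o(1)$. In that case $G$ is affordable and $|G|\le K$. Lemmas 5.2 and 5.3 then give
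$$\mathbb E[\mathrm{OPT}]\ge V_j/3=\rho\,t_j/3 .$$

*The mechanism.* The set $A$ has value at most $32t_j$. By individual rationality and budget feasibility, the expected number of hired agents of cost $1$ is at most $1$. Hence
$$\mathbb E[f(S)]\le32t_j+1+\mathbb E\,|S\cap(G\setminus A)| .$$
Let $F$ be the set of the first $s_j$ arrivals, and let $H=H_{s_j}(A)$. If $G\cap F=\emptyset$, each $i\in G\setminus A$ arrives after an extension of $H$ and bids $\gamma_j$. By (5), she is hired with probability at most $\min\{1,p_i(H,0)/\gamma_j\}$. If $G\cap F\ne\emptyset$, we bound the number of hires from $G$ by $|G|\cdot|G\cap F|$. Since $G$ is independent of $(\mathcal A,H)$,
$$\mathbb E\,|S\cap(G\setminus A)|\ \le\ V_j\,\mathbb E[\phi_j(H)]+\frac{s_jV_j}{n}(V_j+1).$$
The last term is $O(\rho^2n^{3/25-1/4})=o(1)$. By Lemmas 5.4 and 5.5, the first term is at most $V_j(4/\rho+2/t_j)=4t_j+2\rho$. Altogether $\mathbb E[f(S)]\le40t_j$.

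Comparing the two expectations, the mechanism we fixed for some $f$ has competitive ratio at least $\rho/120$. The mechanisms were chosen arbitrarily, so some $f$ admits no mechanism with a smaller ratio. □

## 6. DISCUSSION AND OPEN QUESTIONS

When sellers may delay their arrival, the optimal ratio for online submodular procurement rises from a constant to $\Theta(\sqrt{\log n})$, and posted prices attain it. For additive and symmetric submodular utilities it stays constant, although not with a single common price.

The hard matroid has a superpolynomial description, which it uses to conceal the value of a set from a sample of that set. We do not know whether a constant ratio is possible for explicit classes such as coverage functions. Our mechanisms also use the largest singleton value, which the model makes public. The best wait-proof ratio when this value is known only approximately remains open.
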